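# The Price of Disagreement in Multi-View Decision Processes: Helping Without Knowing the Human's Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI and a human control a Markov process together. They share a reward function, the AI has the correct model, and the human best responds under a wrong one. We determine how much utility this must cost. Suppose that the human can override the AI at a small cost $c$, that the AI can hand back control, and that in either model a bad state costs at most $D$ to recover from. If the effective horizon $H$ is at least three times the number of states, the worst-case total loss is, up to universal constants,

$$\min\Big\{H,\ \frac Dc\log\Big(e+\frac{D}{c^2H}\Big)\Big\}.$$

In particular, the loss stays bounded as the horizon grows. A single policy achieves the upper bound against all such human models, while the lower bound holds even if the human's model is known. For long horizons, the same loss is achievable without commitment. We also prove horizon-free bounds for general multi-view decision processes, and for Bayesian humans whose prior excludes the truth.

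## 1 Introduction.

The case for keeping people in control of machines goes back at least to Wiener [1960]:

> *If we use, to achieve our purposes, a mechanical agency with whose operation we cannot efficiently interfere … we had better be quite sure that the purpose put into the machine is the purpose which we really desire.*

The right to interfere has a cost even when the purpose is correct. A driver who misjudges the risk of the fast lane will take the wheel from an autopilot that is driving well. Dimitrakakis, Parkes, Radanovic and Tylkin [2017] formalised this as a *multi-view decision process*. A helper with the true transition kernel $\mu_1$ commits to a policy, and a human best responds under her own kernel $\mu_2$. They bound the loss by $2\|\mu_1-\mu_2\|_1H^2$, where $H=1/(1-\gamma)$, and they give a planning algorithm that uses $\mu_2$ to steer the human. They leave open what to do if $\mu_2$ is unknown, or if the helper cannot commit.

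We show that in recoverable environments the total loss is a constant, provided that the human thinks she needs the helper. The helper does not have to know or estimate her model.

- **General processes.** One helper policy has horizon-free loss against every admissible human model, however far from the truth (Theorem 1). The same is possible against a Bayesian human with any prior over such models (Theorem 2).
- **The exact rate.** In intervention games, the worst-case loss has the order displayed in the abstract, whether or not $\mu_2$ is known (Theorem 3). Markov policies can lose $\Omega(H)$ in the same games.
- **No commitment.** For long horizons, loss $O(D/c)$ is attained in a subgame perfect equilibrium, and the helper's strategy still does not depend on $\mu_2$ (Theorem 4).

The difficulty is uniformity. The human may agree with the helper about everything that optimal play reveals, so that all evidence must be paid for. She may also disagree by an amount that is hard to detect.

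Our helper periodically lets the human lead, on a small line of credit measured against a benchmark. The credit limits the true cost of such a trial. A human who expects to beat the benchmark by $d$ per step believes that she will keep the lead forever with probability of order $d$. Her perceived cost of waiting for the next trial is also proportional to $d$. The unknown $d$ cancels, so one schedule suits every human. A human who thinks that the benchmark is out of reach expects the helper to miss it too, and the helper promises to lower it in that event.

### 1.1 Related work

Several works relax the assumption that the human's model is known. Reddy et al. [2018] infer beliefs about dynamics from behaviour. Çelikok et al. [2022] treat an intervention game with an unknown human as a Bayes-adaptive planning problem. Radanovic et al. [2019] obtain sublinear regret against a partner whose policy changes slowly. In online assistance games, Ananthakrishnan et al. [2026] obtain $\tilde O(\sqrt T)$ approximate regret when both agents follow prescribed algorithms. Like one of our protocols, theirs encodes a policy in the human's actions. We know of no earlier bound on the loss relative to the joint optimum that is both horizon-free and uniform over the human's model.

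Our tools have classical sources. Trigger strategies and performance reviews come from repeated and stochastic games [Radner, 1985, Dutta, 1995]. Running accounts appear in prior-free contracts [Chassang, 2013] and conservative bandits [Wu et al., 2016]. It is also known that an efficient agreement between agents with different beliefs favours each agent on the events that she finds more likely [Adrian and Westerfield, 2009, Beker and Espino, 2015, Critch, 2017]. Those agreements are built from known beliefs. Finally, our trials resemble tests of power one [Robbins, 1970], the benchmark is adjusted by CUSUM statistics [Page, 1954], and one of our lower bounds adapts the trade-off between delay and false alarms of Lorden [1971].

**Paper organization.** Section 2 gives the setting and the general bounds. Section 3 describes the helper. Section 4 gives the tight bounds for intervention games and removes commitment. Section 5 concludes, and Appendix A contains the longer proofs.

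## 2 The Setting and Basic Properties

**Definition 1** (Multi-view decision process (MVDP)). *An MVDP has a state set $\mathcal S$ of size $S$, a joint action set $\mathcal A_1\times\mathcal A_2$ of size $A$, a common reward $\rho(s,\boldsymbol a)\in[0,1]$, a discount factor $\gamma<1$ and two kernels $\mu_1,\mu_2$. At times $t=0,1,\dots$ the helper $\mathscr P_1$ and the human $\mathscr P_2$ act simultaneously. Both observe all states and past actions, and may use arbitrary behavioural policies. With $r_t=\rho(s_t,\boldsymbol a_t)$, agent $i$ values a policy pair at $u_i=\mathbb E_i\sum_t\gamma^tr_t$, where $\mathbb E_i$ uses $\mu_i$. The true kernel is $\mu_1$.*

We assume $|\mathcal A_2|\ge2$, since otherwise there is no loss. The kernels need not have the same support. Our upper bounds hold for every starting state. Throughout, $H=1/(1-\gamma)$, and $C$ denotes a universal constant whose value may change.

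**Definition 2** (Recoverability). *For an integer $D\ge1$, the model $\mu_i$ is $D$-recoverable if there are $g_i\in[0,1]$ and $h_i:\mathcal S\to[0,D]$ such that the gaps*

$$\Delta_i(s,\boldsymbol a)\triangleq g_i+h_i(s)-\rho(s,\boldsymbol a)-\sum_{s'}\mu_i(s'\mid s,\boldsymbol a)h_i(s')$$

*satisfy $\min_{\boldsymbol a}\Delta_i(s,\boldsymbol a)=0$ for all $s$. We fix such a pair, and call actions with zero gap $\mu_i$-greedy.*

This is the average-reward optimality equation, with optimal gain $g_i$ and bias span at most $D$. It holds if the diameter is at most $D$, that is, if each state can be reached from every other in at most $D$ expected steps [Bartlett and Tewari, 2009].

**Lemma 1.** *(a) Let $w_0\ge w_1\ge\dots\ge0$ be summable, and let $(x_t)$ be bounded with all partial sums at most $z\ge0$. Then $\sum_tw_tx_t\le w_0z$.*

*(b) If $\mu_i$ is $D$-recoverable, then every policy pair satisfies*

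$$\Big|u_i-g_iH+\mathbb E_i\sum_t\gamma^t\Delta_i(s_t,\boldsymbol a_t)\Big|\le D .$$

*Proof.* Part (a) is summation by parts. For (b), note that

$$\mathbb E_i\big[g_i-r_t+h_i(s_t)-h_i(s_{t+1})\mid\text{history},\boldsymbol a_t\big]=\Delta_i(s_t,\boldsymbol a_t),\tag{2.1}$$

and apply (a) to $\pm(h_i(s_t)-h_i(s_{t+1}))$. □

**Lemma 2.** *Let $(X_n)$ be adapted, with $\mathbb E[e^{\lambda X_n}\mid\mathcal F_{n-1}]\le e^{\lambda^2v/2}$ for all $\lambda\ge0$. For $a,z>0$,*

$$\mathbb P\Big(\exists n:\sum_{l\le n}X_l\ge an+z\Big)\le e^{-2az/v},\qquad \mathbb P\Big(\exists n\le N:\sum_{l\le n}X_l\ge z\Big)\le e^{-z^2/(2Nv)}.$$

*The hypothesis holds with $v=D^2$ if, given $\mathcal F_{n-1}$, $X_n$ has nonpositive mean and lies in an interval of length $2D$.*

*Proof.* Apply Ville's inequality to the supermartingale $\exp(\frac{2a}{v}\sum_{l\le n}(X_l-a))$. The second bound is the first with $(a,z)$ replaced by $(z/(2N),z/2)$. The last claim is Hoeffding's lemma. □

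When a sequence stops, we continue it with zeros. This preserves the hypothesis.

### 2.1 Stackelberg setting

The helper announces a policy $\pi_1$. A *best response* is a human policy that maximises her $\mu_2$-value after every history. One exists, since she faces a discounted MDP with countably many states and finitely many actions. Let $\bar u_1$ be the maximum of $u_1$ over all policy pairs.

**Definition 3** (Loss). *$\mathrm{Loss}(\pi_1;\mu_2)$ is the supremum of $\bar u_1-u_1(\pi_1,\pi_2)$ over all best responses $\pi_2$.*

Thus ties are broken against the helper. The loss is not normalised, and can be of order $H$. This happens, for example, if the helper's actions have no effect and the human prefers a bad policy. The following condition excludes such cases.

**Definition 4** (Leverage). *Fix a stationary helper policy $\phi$, the fallback, and $\kappa\in(0,1]$. A model $\mu_2$ is $(D,\kappa)$-admissible if it is $D$-recoverable and, from every state, the human's best $\mu_2$-value against $\phi$ is at most $(g_2-\kappa)H+2D$. We call $\kappa$ the leverage.*

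A fallback can be chosen without knowing $\mu_2$. Call a nonempty set $Z\subseteq\mathcal S$ *self-sufficient* if at each $s\in Z$ the human has an action which, with every helper action, is $\mu_2$-greedy and stays in $Z$ under $\mu_2$.

**Lemma 3.** *Let $\mu_2$ be $D$-recoverable. From a self-sufficient set, the human can secure $\mu_2$-value $g_2H-D$ against every helper. If there is no such set, then $\mu_2$ is $(D,\kappa)$-admissible for the uniformly random fallback, with some $\kappa>0$ independent of $\gamma$.*

### 2.2 Optimality

Define

$$\Phi(D,\kappa,H)\triangleq\min\Big\{H,\ \frac D\kappa\log\Big(e+\frac D{\kappa^2H}\Big)\Big\}.$$

At every horizon, $\Phi\le(D/\kappa)\log(e+1/\kappa)$. For $H\ge D/\kappa^2$, we have $\Phi\le2D/\kappa$.

**Theorem 1** (Unknown human model). *Let $\mu_1$ be $D$-recoverable, and fix $\phi$ and $\kappa$. There is one helper policy $\pi_1$ such that, for every $(D,\kappa)$-admissible $\mu_2$,*

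$$\mathrm{Loss}(\pi_1;\mu_2)\le C\,\Phi\big(D+S\lceil\log_2|\mathcal A_1|\rceil,\ \kappa,\ H\big).$$

No helper can exceed $\bar u_1$. The theorem therefore also bounds, on every instance, what a helper could gain by knowing $\mu_2$. Even knowledge of $D$ and $\kappa$ is nearly unnecessary.

**Corollary 1.** *Let $\mu_1$ have finite diameter, and let $f(H)\to\infty$ arbitrarily slowly. There are helper policies, independent of $\mu_2$, with the following property. For every $\mu_2$ with finite diameter and no self-sufficient set, the loss is at most $f(H)$ for all sufficiently large $H$.*

*Proof.* Use the uniform fallback in Theorem 1, and let $D=1/\kappa$ tend to infinity slowly enough. By Lemma 3, each such $\mu_2$ is eventually admissible. □

A *Bayesian* human has a prior over kernels. After every history she maximises her posterior expected utility, including the value of exploration. After an event of probability zero she may adopt any belief over the same class of kernels. The prior need not contain $\mu_1$ in its support.

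**Theorem 2** (Learning human). *Let $\mu_1$ be $D$-recoverable, and fix $\phi$ and $\kappa$. One helper policy has loss at most $C\Phi(D',\kappa,H)$ against every Bayesian human whose beliefs are supported on $(D,\kappa)$-admissible kernels of diameter at most $D$. Here*

$$D'\le C\,D^2S^2A\,\kappa^{-2}\log(2DSA/\kappa).$$

## 3 Algorithms for the Stackelberg Setting

The helper alternates between *shifts*, in which it leads, and *trials*, in which the human leads. Both consist of whole *blocks* of $D$ steps.

A *protocol* specifies the helper's actions during trials. It also specifies a rebate $b(s,\boldsymbol a)$ with

$$0\le b\le\tfrac34\Delta_1,\qquad\rho+b\le1 .$$

The *score* of step $t$ is $\tilde r_t=r_t+b(s_t,\boldsymbol a_t)$. Rebates are used only for bookkeeping and are never paid. They are zero until Section 4.

**Definition 5** (Serving a model). *Let $g'=g_2-\kappa/4$. A protocol serves $\mu_2$ if there are a function $h':\mathcal S\to[0,D]$ and a way for the human to play in trials, called honest, such that the following hold whenever she plays honestly from the start of some trial onwards.*

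*(S1) In every block of a trial, except possibly its first, the quantity*

$$X=\sum_{t\in\text{block}}(\tilde r_t-g')+h'(s_{\rm end})-h'(s_{\rm start})$$

*has nonnegative $\mu_2$-mean, given the history at the start of the block.*

*(S2) All her future rebates sum to at most $\kappa H/4$.*

Here $s_{\rm end}$ is the state reached after the last step.

### 3.1 Shifts and Trials

Set

$$L=D\Big\lfloor\frac{\kappa H}{120D}\Big\rfloor,\qquad\Lambda=\log\Big(e+\frac D{\kappa^2H}\Big),\qquad y_j=4^j\cdot\frac{4\Lambda D}L\quad(j\ge0).$$

If $L=0$ or $y_0>1$, then $\Phi(D,\kappa,H)\ge H/C$, and every policy has loss at most $C\Phi$. We therefore assume $L\ge D$ and $y_0\le1$. In particular, $L\ge\kappa H/240$.

**Algorithm 1.** Let $j_0=0$. Round $k=1,2,\dots$ has three parts.

1. **Shift.** For $L$ steps, a fixed $\mu_1$-greedy joint policy is prescribed. If the human departs from it, the helper plays $\phi$ forever. Otherwise it records its own shortfall,
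$$Y_k=\sum_{t\in\text{shift}}(g_1-r_t)+h_1(s_{\rm start})-h_1(s_{\rm end}).$$
2. **Audit.** The level $j_k$ is the least $j\ge j_{k-1}$ such that
$$\sum_{l=i}^k(Y_l-y_jL)\le2^{-j}L\quad\text{for all }i\le k.\tag{3.1}$$
The allowance is $\varepsilon_k=y_{j_k}$.
3. **Trial.** The helper follows the protocol. The trial ends after the first block at which its *deficit*, $\sum_{t\in\text{trial}}(g_1-2\varepsilon_k-\tilde r_t)$, exceeds $3D$. It may never end.

Since $|Y_k|\le2L$, any level with $y_j\ge2$ passes (3.1). Hence $\varepsilon_k<8$. Splitting an interval of rounds into runs of constant level, and applying (3.1) at the end of each run, gives

$$\sum_{l=i}^k(Y_l-\varepsilon_lL)\le\sum_{j\ge0}2^{-j}L=2L\quad\text{for all }i\le k.\tag{3.2}$$

Apart from running the protocol, the helper solves one MDP and keeps $O(\log H)$ counters.

Call a human policy *compliant* if it never triggers the fallback. It may do anything in trials. The analysis has one part for each view of the world.

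**Proposition 1** (True view). *If $\mu_1$ is $D$-recoverable, every compliant human policy gives $\bar u_1-u_1\le C\Phi(D,\kappa,H)$.*

**Proposition 2** (Human's view). *Suppose also that $\mu_2$ is $(D,\kappa)$-admissible and is served by the protocol. Consider any history inside a shift. Under $\mu_2$, compliance with honest play is better, by at least $\kappa H/4$, than every continuation that starts by triggering the fallback.*

Together these show that every best response has loss at most $C\Phi$. Proposition 2 holds separately at each history. The bound therefore survives if the human keeps replacing her model by other admissible and served models, or if she optimises only to within an error smaller than $\kappa H/4$.

### 3.2 Protocols

*Proof of Theorem 1.* Run Algorithm 1 with $D$ replaced by $D+S\lceil\log_2|\mathcal A_1|\rceil$, and use the following protocol.

MESSAGE: The human's actions in the first block of a trial encode a table $\mathcal S\to\mathcal A_1$. The helper acts arbitrarily in that block, and follows the table for the rest of the trial.

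An honest human sends the helper's part of a $\mu_2$-greedy joint policy and plays her own part. By (2.1), (S1) holds with $h'=h_2$. There are no rebates. □

*Proof of Theorem 2.* We use Theorem 2 of Jaksch et al. [2010]. In an MDP with rewards in $[0,1]$, diameter at most $D$ and optimal gain $g$, from any state and for any $n>1$, the algorithm UCRL2 with parameter $\delta$ satisfies

$$ng-\sum_{t<n}r_t\le34DS\sqrt{An\log(n/\delta)}$$

with probability at least $1-\delta$. Take $\delta=\kappa/8$. Choose an integer $D'>D$, of the stated order, for which the right side at $n=D'$ is at most $\kappa D'/8$. The expected regret over $D'$ steps is then at most $\kappa D'/4$. Run Algorithm 1 with $D'$ in place of $D$.

LEARN: In each block of a trial, the helper plays its part of a fresh run of UCRL2 on the joint actions, with fixed tie-breaking. If the human departs from this run, the helper acts arbitrarily until the block ends.

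An honest human plays her part of the run. Then (S1) holds with $h'=0$ for every model in the class. Honest play is the same for all these models, so the advantage in Proposition 2 can be averaged over any posterior. A Bayesian human is therefore compliant, and Proposition 1 applies. □

## 4 Intervention Games

We now consider the intervention games of Dimitrakakis et al. [2017], with a helper that is able to hand back control.

**Definition 6** ($c$-intervention game with hand-over). *Take a base MDP with rewards $\rho'\in[c,1]$, where $c>0$, and two views of its kernel. The helper proposes a base action or plays OFF. The human stays passive or overrides with a base action. An override is always executed. Otherwise the proposal is executed, or a fixed default action if the helper played OFF. The reward is the base reward of the executed action, less $c$ if the human overrides or the helper plays OFF.*

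The action OFF simply makes the human attend to the task. The gap of a joint action is that of the executed action, plus $c$ if the cost is paid. Take OFF as the fallback. By Lemma 1, its value under any $D$-recoverable $\mu_i$ is at most

$$(g_i-c)H+D.\tag{4.1}$$

Thus *every* $D$-recoverable human model is $(D,c)$-admissible.

Without OFF, Theorem 1 still applies. A self-sufficient set cannot use overrides, so it must be closed under all base actions. If $\mu_2$ has finite diameter, such a set exists only when the human considers every base action greedy in every state.

**Theorem 3** (The price of disagreement). *Consider $c$-intervention games with hand-over.*

*(a) If $\mu_1$ is $D$-recoverable and $H\ge3S$, one helper policy has loss at most $C\Phi(D,c,H)$ against every $D$-recoverable $\mu_2$.*

*(b) For all $D\ge1$, $c\le1/100$ and $H\ge2$, there is a game with three states, two base actions and $D$-recoverable models $\mu_1,\mu_2$ in which every helper policy has loss at least $\Phi(D,c,H)/C$. The policy may depend on $\mu_2$.*

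*(c) For the same parameters, there is such a game in which every Markov helper policy has loss at least $H/48$, even if it is stochastic and time-dependent.*

*Proof of (a).* Use Algorithm 1 with $\kappa=c$ and the following protocol.

COPY: The helper keeps a table of base actions, which persists across trials. In a trial it proposes the entry for the current state. An override replaces that entry and earns a rebate of $3c/4$.

An override has true gap at least $c$, so this rebate is allowed. An honest human fixes a $\mu_2$-greedy base policy and overrides exactly when the table disagrees with it. The executed action is then greedy, and its score is at least its base reward minus $c/4$. By (2.1), (S1) holds with $h'=h_2$, even in first blocks. She overrides at most $S$ times in total, and $3cS/4\le cH/4$ gives (S2). □

Parts (b) and (c) are proved in Appendix A. Part (c) covers the PURE, MIXED and STAT policies of Dimitrakakis et al. [2017].

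The rate does not depend on the numbers of states and actions. It is also not monotone in the horizon. It grows linearly to a peak of order $(D/c)\log(1/c)$, and then falls to order $D/c$ at $H\approx D/c^2$. The peak comes from a human who slightly underrates the helper's policy, and the plateau from one who overrates her own.

**No commitment.** Algorithm 1 makes promises that the helper may later wish to break. With a longer horizon, it can keep all outstanding promises small. In a *subgame perfect equilibrium*, each agent's policy is optimal after every history under that agent's own model.

**Theorem 4** (A self-enforcing helper). *In a $c$-intervention game with hand-over, let $\mu_1$ be $D$-recoverable and let*

$$H\ge\max\{3S,\ CDc^{-3}\log(2/c)\}.$$

*There is one helper policy $\pi_1$ such that, for every $D$-recoverable $\mu_2$, we have $\mathrm{Loss}(\pi_1;\mu_2)\le CD/c$, and $\pi_1$ forms a subgame perfect equilibrium with some best response.*

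The helper would not deviate even if it learned $\mu_2$. The order $D/c$ is optimal for $c\le1/100$, because Theorem 3(b) applies to equilibria too.

## 5 Conclusion

In recoverable environments, a mistaken human can keep an unconditional right to override at a total cost that does not grow with the horizon. In intervention games with hand-over and long horizons, the worst-case cost is $\Theta(D/c)$. Neither knowledge of her model nor commitment improves this order, whereas dependence on the history is essential.

Our human may learn about the world, but she knows the helper's policy. The fallback is permanent, so the guarantees do not cover accidental overrides, or a human who discovers the helper's policy by trial and error. We also do not know the optimal dependence on $S$ and $A$ in Theorems 1 and 2, or the optimal loss without commitment at short horizons.

## A Collected Proofs

### Proof of Lemma 3

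In a self-sufficient set the human can keep every gap equal to zero. Lemma 1(b) gives the first claim.

For the second, let $Z_0=\mathcal S$. Let $Z_{k+1}$ contain the states at which she has an action that, with every helper action, is greedy and leads into $Z_k$. These sets decrease, and they are constant from $k=S$ onwards. If $Z_S$ were nonempty it would be self-sufficient, so $Z_S=\emptyset$.

By induction, her least expected total gap over $k$ steps against the uniform policy is zero exactly on $Z_k$. Over $S$ steps it is therefore at least some $\zeta\in(0,1]$, from every state. Her expected discounted gap is at least $\zeta\sum_{k\ge1}\gamma^{kS}\ge\zeta(H/S-1)$. Lemma 1(b) gives admissibility with $\kappa=\zeta/S$. □

### Proof of Proposition 1

Set $Y_k=0$ for rounds that never occur. This defines $\varepsilon_k$ for all $k$, with $\varepsilon_0=y_0$.

*Step 1: the cost of trials.* Trial $k$ starts at a time $T_k\ge kL$. Its deficit never exceeds $4D$, because one block adds at most $D$. Applying Lemma 1(a) to the deficit and to the increments of $h_1$ gives, on every path,

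$$\sum_{t\in\text{trial }k}\gamma^t\big(g_1-\tilde r_t+h_1(s_t)-h_1(s_{t+1})\big)\le5D\gamma^{kL}+2\sum_{t\in\text{trial }k}\gamma^t\varepsilon_{\lfloor t/L\rfloor}.$$

Here we used $k\le t/L$ and the monotonicity of the allowance. By (2.1), the bracket on the left has conditional mean $\Delta_1-b\ge\Delta_1/4$. Gaps in shifts are zero, and $\sum_{k\ge1}\gamma^{kL}\le H/L$. Lemma 1(b) now yields

$$\bar u_1-u_1\le2D+\frac{20DH}L+8\sum_t\gamma^t\,\mathbb E_1\varepsilon_{\lfloor t/L\rfloor}.\tag{A.1}$$

The first two terms are at most $CD/\kappa$.

*Step 2: false alarms.* The shortfall $Y_k$ is a sum of $L/D$ block terms. By (2.1) each has conditional mean zero, and each lies in an interval of length $2D$. Hence both $(Y_k)$ and $(-Y_k)$ satisfy the hypothesis of Lemma 2 with $v=LD$.

Fix $j$, and put $a=y_jL$ and $z=2^{-j}L$. If $j_n>j$, then level $j$ has failed an audit, so

$$\sum_{l=i}^k(Y_l-a)>z\quad\text{for some }i\le k\le n .$$

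Divide the rounds into windows of length $1+\lfloor z/(4a)\rfloor$. At most $1+4na/z$ windows meet $\{1,\dots,n\}$. Let $i_0$ be the first round of the window containing $i$. Then $a(i-i_0)\le z/4$, and

$$\sum_{l=i_0}^k(Y_l-a)+\sum_{l=i_0}^{i-1}(-Y_l-a)=\sum_{l=i}^k(Y_l-a)-2a(i-i_0)>\frac z2 .$$

One of the two sums on the left exceeds $z/4$. For fixed $i_0$, Lemma 2 bounds the probability that a given one ever does so by $e^{-az/(2LD)}=e^{-2^{j+1}\Lambda}$. Since $a/z=8^jy_0$,

$$\mathbb P_1(j_n>j)\le2(1+4\cdot8^jny_0)\,e^{-2^{j+1}\Lambda}.$$

*Step 3: the cost of the allowance.* As $\Lambda\ge1$,

$$\mathbb E_1\varepsilon_n\le y_0+\sum_{j\ge0}4^{j+1}y_0\,\mathbb P_1(j_n>j)\le Cy_0\big(1+ny_0e^{-2\Lambda}\big).$$

Using $\sum_tt\gamma^t\le H^2$, the sum in (A.1) is at most $Cy_0H\big(1+(Hy_0/L)e^{-2\Lambda}\big)$. Finally,

$$\frac{Hy_0}L\le\frac{C\Lambda D}{\kappa^2H}\le Ce^{2\Lambda},\qquad y_0H\le\frac{C\Lambda D}\kappa .$$

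So the loss is at most $C\Lambda D/\kappa$. It is also at most $H$. □

### Proof of Proposition 2

Triggering the fallback is worth at most

$$1+\gamma\big((g_2-\kappa)H+2D\big)\le(g_2-\kappa)H+4L.\tag{A.2}$$

We now bound the value of compliance with honest play. Restart the clock at the beginning of the next trial, and let $k_0$ be the current round. All probabilities use $\mu_2$ and are conditional on the history at that moment.

*Step 1: a trial may last forever.* Put $d_k=g'-g_1+2\varepsilon_k$, so that $d_k\le17$. Each step of trial $k$ adds $g'-\tilde r_t-d_k$ to the deficit. The first block adds at most $D$. After $n$ further blocks, with $X_1,\dots,X_n$ as in (S1), the deficit is at most

$$2D-\sum_{l\le n}X_l-d_kDn .$$

The trial can end only if $-\sum_{l\le n}X_l>d_kDn+D$ for some $n$. Each $X_l$ lies, conditionally, in an interval of length $2D$. If $d_k>0$, Lemma 2 bounds the probability of this event by $e^{-2d_k}$.

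Thus trial $k$ lasts forever with conditional probability at least $1-e^{-2d_k^+}\ge d_k^+/18$, where $d^+=\max\{d,0\}$. At most one trial lasts forever. Summing over the rounds that occur,

$$\mathbb E_2\sum_{k>k_0}d_k^+\le18.\tag{A.3}$$

*Step 2: the shortfall of a round.* Call each shift, and each block of a trial, a *cell*. Let $w_t=\gamma^{t'}$, where $t'$ is the start of the cell containing $t$. Cells have length at most $L$, so

$$w_t\ge\gamma^t,\qquad\sum_t(w_t-\gamma^t)\le L.\tag{A.4}$$

We bound $\Sigma=\sum_tw_t(g'-\tilde r_t)$. A trial that starts with weight $w$ contributes at most $2Dw$ in conditional expectation. Indeed, its first block contributes at most $Dw$. The terms $-X_l$ have nonpositive means and predictable weights. The increments of $h'$ contribute at most $Dw$, by Lemma 1(a).

Let $v_k$ be the weight of shift $k>k_0$. Scores equal rewards in a shift, so it contributes at most $v_k[(g'-g_1)L+Y_k+D]$. The following trial adds at most $2Dv_k$ in expectation. Since $3D\le\varepsilon_kL$,

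$$\mathbb E_2\Sigma\le2D+\mathbb E_2\sum_{k>k_0}v_k\big[d_kL+(Y_k-\varepsilon_kL)\big].$$

The terms $d_kL$ contribute at most $18L$, by (A.3). The remaining terms of the sum contribute at most $2L$ on every path, by (3.2) and Lemma 1(a). Hence $\mathbb E_2\Sigma\le22L$.

*Step 3: comparison.* By (A.4), $\mathbb E_2\sum_t\gamma^t\tilde r_t\ge g'H-23L$ if $g'\ge0$, and this is trivial if $g'<0$. Removing the rebates costs at most $\kappa H/4$. Waiting at most $L$ steps for the current shift to end costs at most $(1-\gamma^L)H\le L$. Compliance is therefore worth at least

$$(g_2-\kappa/2)H-24L .$$

This exceeds (A.2) by at least $\kappa H/2-28L\ge\kappa H/4$. □

### Proof of Theorem 3(b) and (c)

*The game.* The states are $o,+,-$, with base rewards $3/4,\,1,\,1/2$. Play starts at $o$. There, action $a\in\{\alpha,\beta\}$ leads under $\mu_i$ to $+$ with probability $(1+\theta_i(a))/2$, and otherwise to $-$. From $\pm$, under both models and all actions, the process returns to $o$ with probability $1/D$ and otherwise stays. The optimality equation gives $h_i(\pm)-h_i(o)=(\rho'(\pm)-g_i)D$ with $g_i\in[1/2,1]$. So the bias span is $D/2$, and both models are $D$-recoverable.

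Let $\tau=1/(1-\gamma+\gamma/D)$ be the expected discounted length of a stay in $\pm$, and put $G=\gamma\tau/4$. The expected discounted number $N$ of visits to $o$ does not depend on the policies, and $N(1+\gamma\tau)=H$. Since $\gamma\ge1/2$,

$$G\ge\tfrac18,\qquad\tfrac1{16}\min\{D,H\}\le G\le\tfrac14D,\qquad GN\ge\tfrac1{12}H.$$

Let $V_i^*$ be the optimal discounted value under $\mu_i$. Then $V_i^*(+)-V_i^*(-)=\tau/2$. Executing $a$ at $o$ therefore has discounted optimality gap

$$G\big(\max_{a'}\theta_i(a')-\theta_i(a)\big),$$

and base actions at $\pm$ have no gap.

Fix a helper policy and any best response. Let $N_a$ be the $\mu_1$-expected discounted number of executions of $a$ at $o$, so that $N_\alpha+N_\beta=N$. For a history $x$ ending in state $s$, let $R(x)$ be $V_2^*(s)$ minus the human's continuation value. She can always override optimally at every step, so

$$0\le R(x)\le cH.\tag{A.5}$$

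Also, $R(x)$ is at least the expected current $\mu_2$-gap, plus $\gamma$ times the $\mu_2$-expectation of $R$ at the next history.

*A human who overrates her own action.* Listing $\alpha$ first, take $\theta_1=(0,-\frac12)$ and $\theta_2=(0,\frac12)$. Then $\beta$ has true gap $G/2$, and $\alpha$ has perceived gap $G/2$.

The kernels differ only when $\beta$ is executed at $o$, and there by $1/2$ in total variation. By (A.5), replacing $\mu_2$ by $\mu_1$ at such a step changes the expected next value of $R$ by at most $cH/2$. Iterating the recursion for $R$ under $\mu_1$ gives

$$cH\ge\tfrac12GN_\alpha-\tfrac12cHN_\beta .$$

If $N_\beta\ge N/2$, the loss is at least $GN/4\ge H/48$. Otherwise $GN_\alpha/2\ge H/48$, so $N_\beta\ge1/(24c)-2\ge1/(48c)$. In both cases,

$$\mathrm{Loss}\ge\tfrac1{96}\min\{H,G/c\}.$$

This proves (b) if $cH\le G$. Now suppose $cH>G$. This forces $D<H$, and hence $G\ge D/16$. Put $Q=G/(c^2H)$, so that $Q<1/c$. If $Q\le e^{18}$, the logarithm in $\Phi$ is bounded by a constant, and (b) again follows. It remains to treat $Q>e^{18}$.

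*A human who underrates the helper's action.* Put

$$\ell=\frac{\log Q}{36}\ge\frac12,\qquad\nu=\min\Big\{\frac12,\frac{\ell G}{cH}\Big\},\qquad\theta_1=(\nu,0),\qquad\theta_2=(-\nu,0).$$

Now $\beta$ has true gap $\nu G$, and $\alpha$ has perceived gap $\nu G$.

Interpret discounting as independent termination with probability $1-\gamma$ after each step. By (A.5), from any history the $\mu_2$-expected number of further executions of $\alpha$ at $o$ is at most $n=cH/(\nu G)$. We have $n\ge2$, so $m=\lceil2n\rceil\le3n$. Let $E$ be the event that play terminates before $m$ further such executions. Markov's inequality gives $\mathbb P_2(E)\ge1/2$.

Stop the process at termination or after the $m$-th execution. Only these executions contribute to the relative entropy of $\mathbb P_2$ with respect to $\mathbb P_1$. Each contributes $\nu\log\frac{1+\nu}{1-\nu}\le3\nu^2$. The total is at most $3m\nu^2\le9n\nu^2\le9\ell$. By data processing,

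$$\tfrac12\log\frac1{\mathbb P_1(E)}-\log2\le9\ell,\qquad\text{so}\qquad\mathbb P_1(E)\ge\frac1{4\sqrt Q}.$$

This holds from every history. Restarting after each group of $m$ executions gives $N_\alpha\le4m\sqrt Q\le12n\sqrt Q$. Moreover,

$$n\le\frac{12cN}\nu,\qquad\frac c\nu=\max\Big\{2c,\frac1{\ell Q}\Big\}\le\frac2Q .$$

Hence $N_\alpha\le288N/\sqrt Q\le N/2$, and

$$\mathrm{Loss}\ge\frac{\nu GN}2\ge\min\Big\{\frac H{48},\frac{\ell G}{24c}\Big\}\ge\frac{\Phi(D,c,H)}C .$$

This completes (b).

*Markov helpers.* Use the first pair of models. Against a Markov helper, the human's optimal value is a function $W_t(s)$. The return times to $o$ from $+$ and from $-$ have the same law, so $W_t(+)-W_t(-)\ge(1/2-c)\tau$. She therefore prefers executing $\beta$ to executing $\alpha$ by at least $G(1/2-c)>0.06$.

She never overrides with $\alpha$ at $o$. Overriding with $\beta$ costs at most $c\le0.01$ more than staying passive. So she stays passive only if $\alpha$ would then be executed with probability at most $1/6$. Thus $N_\beta\ge N/2$, and the loss is at least $H/48$. □

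### Proof of Theorem 4

Put $\eta=c/100$, $L=D\lfloor\eta H/D\rfloor$ and $q=e^{-\eta^2L/(8D)}$. If the constant in the hypothesis is large enough, then

$$\eta L\ge4D,\qquad qL\le D,\qquad q\le\eta .$$

*The policy.* Time is divided into rounds of exactly $L$ steps. Whenever the human leads, the helper uses COPY. A round is *won* if its total score is at least $(g_1+\eta)L$. The round after a won round is *free*, and the human leads throughout it. Every other round has three phases, cut off at the end of the round.

1. The human leads until, at the end of a block, the sum of $g_1-\tilde r_t$ over this phase exceeds $3D$.
2. The helper plays $\mu_1$-greedily until, at the end of a block, the sum of $g_1-r_t$ over this phase exceeds $\eta L$.
3. The human leads for the rest of the round.

An override in phase 2, or any deviation by the helper, starts *manual mode*, in which the helper plays OFF forever. By (4.1), an agent $i$ who starts manual mode obtains at most

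$$(g_i-c)H+D+2.\tag{A.6}$$

*The human never starts manual mode.* Suppose that she complies, and plays honestly from the next round on. Number those rounds $k=0,1,\dots$. Let $g'=g_2-c/4$ and $\delta=(g'-g_1)^+\le1$. Under COPY, (S1) holds in every block that she leads.

By optional stopping, each phase that she leads contributes at most $D$ to the $\mu_2$-expected sum of $g'-\tilde r_t$, and so does a free round. Phase 2 contributes at most $\delta L+\eta L+D$ on every path. If $x_k$ is the probability that round $k$ is not free, that round contributes at most $(\delta x_k+2\eta)L$. We claim that

$$\delta x_k\le\delta(1-\delta/3)^k+3\eta.\tag{A.7}$$

This is clear if $\delta\le2\eta$, so assume $\delta>2\eta$.

A free round is lost only if its block terms satisfy $-\sum_lX_l\ge\eta L-D\ge\eta L/2$. By Lemma 2, this has probability at most $q$.

In any other round, Lemma 2 shows that with probability at least $1-e^{-\delta/2}\ge\delta/3$, we have $-\sum_{l\le n}X_l\le\delta Dn/4+D$ throughout phase 1. On this event the sum of $g_1-\tilde r_t$ over $n$ blocks is at most $2D-3\delta Dn/4$. Phase 1 then fills the round. The round is won, since $3\delta L/4-2D\ge\eta L$.

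Thus $x_{k+1}\le(1-\delta/3)x_k+q$, which gives (A.7).

Since $L\sum_k\gamma^{kL}\le H+L$, we obtain

$$\sum_k\gamma^{kL}(\delta x_k+2\eta)L\le3L+5\eta(H+L)\le13\eta H .$$

As in Proposition 2, restoring exact discounting costs at most $L$, waiting for the next round costs at most $L$, and removing rebates costs at most $cH/4$. Her value is at least $(g_2-0.65c)H$, which strictly exceeds (A.6). So no best response starts manual mode.

*The true loss.* Fix a best response. Under $\mu_1$, the block terms

$$\sum_{t\in\text{block}}(\tilde r_t-g_1)+h_1(s_{\rm end})-h_1(s_{\rm start})$$

have nonpositive conditional mean, and mean zero in phase 2. By Lemma 2, given the history at its start, a round is won with probability at most $q$. It reaches phase 3 with probability at most $q$.

In phase 1 the sum of $g_1-\tilde r_t$ never exceeds $4D$. By (2.1), the expected sum of $\Delta_1-b$ in that phase is at most $5D$, so the expected total gap is at most $20D$. Phase 2 has no gap. Again by (2.1), any stretch of at most $L$ steps has conditional expected total gap at most $L+D\le2L$.

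Hence a round has expected total gap at most $20D+4qL\le24D$, given the history at the start of the previous round. The same bound holds for the first round, which is not free. Lemma 1(b) gives

$$\mathrm{Loss}\le2D+24D(1+H/L)\le CD/c .$$

*Equilibrium.* Choose a best response that, in manual mode, always overrides with an action that is optimal for the discounted base MDP under $\mu_2$. This is optimal for the human, since the cost is paid in any case. The helper's actions then have no effect in manual mode, so OFF is optimal there.

At any other history, bound the expected gap of the current round and of the next by $2L$ each. By following its policy, the helper obtains at least

$$g_1H-D-4L-24D(1+H/L)\ge(g_1-0.04c)H-CD/c .$$

Under the hypothesis on $H$, this exceeds (A.6). So the helper has no profitable one-step deviation. By the one-shot deviation principle for discounted payoffs, the pair is subgame perfect. □
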